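# Minimax Rates for Learning Sparse Causal Effects from Many Weak Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider learning an $s$-sparse linear causal effect of $d$ covariates under hidden confounding, from $K$ weak experiments with a few, possibly unpaired, observations each. When the experiments move each covariate with a small signal-to-noise ratio $\lambda$, existing guarantees require $K$ of order $s\log d/\lambda^2$. I show that the minimax rate depends on the whole spectrum of the experimental effects, and give it in closed form. Eigenvalues below a threshold of order $\sqrt{d/K}$ matter only through their sum, while each larger eigenvalue contributes a separate term. A linear program attains the rate without knowing the sparsity or the spectrum. When the effects have a factor structure, the number of experiments needed can fall to order $s\log d/\lambda$, and multiplying $K$ by a constant can reduce the error by a power of $d$. The gain comes from covariates with no causal effect: an estimator that is told the true causes and discards the other covariates needs order $s/\lambda^2$ experiments.

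**Keywords:** Causal Learning, Many Weak Experiments, Unpaired Data, Sparsity, Errors in Variables, Minimax Rates.

## 1 Introduction

This paper determines how accurately a sparse causal effect can be learned from many experiments, each too weak to be informative alone. An outcome depends linearly on $s$ out of $d$ covariates, and hidden confounders affect both. Each of $K$ experiments shifts the mean of the covariates by an unknown vector, and affects the outcome only through that shift. Only a few units are observed per experiment, and the outcome may be measured on different units than the covariates. Archives of A/B tests and genetic perturbation screens motivate this model.

The difficulty is that the shifts are measured with noise that is larger than they are. Let $\lambda\le 1$ be the mean squared shift of a typical covariate, relative to its noise variance. If the shifts were known, the squared error would be of order $s\log d/(K\lambda)$. The available guarantees for unknown shifts are of order $s\log d/(K\lambda^2)$, and this is optimal when the shifts are uncorrelated across covariates. Experiments usually move many covariates together, however, and to my knowledge the optimal rate in that case has been open. I obtain three results.

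First, I construct an estimator whose squared error is of order $s\log d/N$, where

$$
N=K\lambda^2+\frac Kd\sum_{i:\ \gamma_i\gtrsim\sqrt{d/K}}\ \frac{\gamma_i}{1+1/\gamma_i+d/(K\gamma_i)}
$$

and the $\gamma_i$ are the eigenvalues of the second-moment matrix of the shifts. The estimator requires one eigendecomposition and one linear program. With normal noise and generic eigenvectors, the bound holds for every spectrum whose leading $O(s\log d)$ eigenvalues are comparable. A version of it holds uniformly under a restricted eigenvalue condition, with unknown noise distributions that may differ across experiments.

Second, I show that no estimator improves on this rate, apart from the constants in front of it and in the threshold. This determines, up to a constant factor, how many experiments are needed for a given accuracy. It also shows that the minimax error can drop by a power of $d$ as the eigenvalues cross the threshold.

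Third, I show that an estimator that uses only the outcome and its true causes has squared error at least of order $\min\{1,s/(K\lambda^2)\}$, whatever the spectrum. The usual oracle benchmark of sparse estimation can therefore be beaten by a polynomial factor, and refitting on the selected covariates can lose that factor.

Two lines of research are closely related. The first treats experiments as instruments. Peysakhovich and Eckles (2018) and Bibaut, Chou, Ejdemyr and Kallus (2024) study a fixed number of covariates. Bibaut, Kallus and Lal (2024) and van der Laan, Kallus and Bibaut (2025) study nonparametric effects. Pfister and Peters (2022) give conditions for identifying sparse effects. The closest model is that of Schur et al. (2026), who combine many experiments, few repetitions, unpaired data and sparsity, and prove consistency of a cross-fold moment estimator. The quantity $K\lambda^2$ is familiar from the theory of many instruments (Bekker, 1994; Chao and Swanson, 2005), and with one covariate it must diverge for consistent testing (Mikusheva and Sun, 2022). My lower bounds put a uniform prior on the orientation of the shifts, as Chamberlain (2007) and Kolesár (2018) do for a single covariate.

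The second line concerns regression with noisy covariates. The rate $s\log d/(K\lambda^2)$ is that of Loh and Wainwright (2012a), and Loh and Wainwright (2012b) give lower bounds for uncorrelated designs. See also Rosenbaum and Tsybakov (2010) and Belloni, Rosenbaum and Tsybakov (2017). Principal components have been used as instruments by Bai and Ng (2010), and to denoise regressors by Agarwal, Shah, Shen and Song (2021). Neither paper gives minimax rates for sparse coefficients under weak signals. The threshold $\sqrt{d/K}$ is the one known for spiked random matrices (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). Below it, I use a second-moment argument of the kind in Banks et al. (2018) and Perry et al. (2018). Here that argument must give the exact order of the recoverable signal, for any rank and spectrum.

Section 2 introduces the model. Section 3 gives the estimator and its error bounds, and Section 4 the lower bounds. Section 5 derives the number of experiments needed and the cost of discarding covariates. Section 6 concludes, and all proofs are in the appendix.

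## 2 Setup

This section states the assumptions and defines the effective sample size. I write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A number $A\ge3$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend at most on $A$ and may change between occurrences.

### 2.1 Model and assumptions

All variables are measured relative to their means without intervention. A unit in experiment $k$ has covariates $x=\pi_k+w\in\mathbb R^d$ and outcome $x'\beta+u$. The errors $w$ and $u$ have mean zero, and hidden confounding makes them dependent. Let $\Pi$ be the unknown $K\times d$ matrix with rows $\pi_k'$. Each experiment supplies four covariate vectors and one outcome, so the data are

$$
X_i=\Pi+W_i\quad(i=1,\dots,4),\qquad y=\Pi\beta+\xi. \tag{1}
$$

Larger experiments reduce to this form by averaging within four groups. Let $w_{ki}'$ be row $k$ of $W_i$. Call a random vector $g$ *sub-Gaussian* if $\mathbb E e^{v'g}\le e^{\|v\|^2/2}$ for all $v$.

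**Assumption SE (Sparse effect).** $\beta$ has at most $s$ nonzero entries, and $\|\beta\|\le1$.

**Assumption SN (Sub-Gaussian noise).** Each $w_{ki}$ and each $\xi_k$ is sub-Gaussian. The vectors $w_{k1},w_{k2},w_{k3}$ and the pairs $(w_{k4},\xi_k)$, for $k\le K$, are mutually independent.

The noise distributions are otherwise unknown and may vary with $k$. The dependence between $w_{k4}$ and $\xi_k$ is unrestricted, so the outcome may belong to the fourth unit or to a separate one. The lower bounds hold in the following special case.

**Assumption N (Normality).** The entries of $W_1,\dots,W_4$ and $\xi$ are independent standard normal variables.

Let $\Gamma=\Pi'\Pi/K$ and $n=\min\{K,d\}$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the leading eigenvalues of $\Gamma$, and put $\bar\lambda=\operatorname{tr}\Gamma/d$. I consider two conditions on the shifts. The first leaves the spectrum nearly free and takes the eigenvectors to be generic.

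**Assumption GE (Generic eigenvectors).** $\Pi=\Pi_0O$, where $\Pi_0$ is fixed and $O$ is a uniformly distributed orthogonal matrix, independent of the noise. Moreover, $0<\bar\lambda\le1$ and $\gamma_1\le A\gamma_{m_0}$. Here $m_0=\lceil C_0s\log d\rceil\le n$, and $C_0$ is a large constant depending only on $A$.

Some condition on the leading eigenvalues is needed, because a sparse vector can be orthogonal to a few dominant eigenvectors.

The second condition is deterministic. Let $\mathcal S$ be the set of $s$-sparse unit vectors, and let $\mathcal C=\{v:\|v\|_1\le2\sqrt s\|v\|\}$. Let $\Gamma_\gamma$ be the matrix obtained from $\Gamma$ by setting its eigenvalues below $\gamma$ to zero.

**Assumption FS (Factor strength).** $\Pi$ is fixed. For some $0<\lambda\le1$ and $\gamma\ge\lambda$: (i) $v'\Gamma v\le A\lambda$ for all $v\in\mathcal S$; and (ii) $v'\Gamma_\gamma v\ge\lambda\|v\|^2$ for all $v\in\mathcal C$.

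Part (ii) says that the factors of strength at least $\gamma$ suffice to identify $\beta$. Since $\Gamma_\lambda\succeq\Gamma-\lambda I$, the usual restricted eigenvalue condition with constant $2\lambda$ implies (ii) with $\gamma=\lambda$. If the experiments act through $r$ equally strong factors spread over all covariates, then $\gamma$ is of order $d\lambda/r$.

### 2.2 Effective sample size

Let $\phi(x)=Kx/(Kx+K+d)$. For $\tau>0$, define

$$
N_\Gamma(\tau)=K\bar\lambda^2+\frac Kd\sum_{i:\,K\gamma_i^2\ge\tau d}\gamma_i\phi(\gamma_i),
\qquad
N_{\lambda,\gamma}(\tau)=K\lambda^2+K\lambda\phi(\gamma)\,\mathbb 1\{K\gamma^2\ge\tau d\}. \tag{2}
$$

The second expression is the first evaluated at $d\lambda/\gamma$ eigenvalues equal to $\gamma$.

With $\Pi$ known, the effective sample size would be $(K/d)\sum_i\gamma_i$. The factor $\phi(\gamma_i)$ is, up to constants, the share of factor $i$ that can be recovered from the covariates. In $1/\phi(x)=1+1/x+d/(Kx)$, the second term is the cost of learning how each experiment moves the factor. The third is the cost of learning how the factor moves each covariate.

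## 3 Estimation

The estimator uses $X_1$ and $X_2$ to find informative combinations of experiments, $X_3$ to form instruments, and $X_4$ to form residuals.

### 3.1 The estimator

Define the $n\times n$ matrix

$$
T=\begin{cases}(X_1'X_2+X_2'X_1)/(2K)&\text{if }K\ge d,\\ (X_1X_2'+X_2X_1')/(2K)&\text{if }K<d,\end{cases}
$$

with eigenvalues $t_1\ge\dots\ge t_n$. For each $m$ with $t_m>0$, let $\Lambda_m=\operatorname{diag}(t_1,\dots,t_m)$, and let $E_m$ contain corresponding orthonormal eigenvectors. Define the $K\times m$ matrix

$$
R_m=\begin{cases}K^{-1/2}X_1E_m\Lambda_m^{-1/2}&\text{if }K\ge d,\\ E_m&\text{if }K<d.\end{cases}
$$

Multiplying the data by $R_m'$ replaces the $K$ experiments with $m$ synthetic ones. Let $\mathcal W$ consist of the weight matrices

$$
I_K,\qquad R_mR_m',\qquad R_m\phi(\Lambda_m)R_m',
$$

for all such $m$. The last family is a form of singular value shrinkage (Gavish and Donoho, 2017). With $e_j$ the $j$th coordinate vector, the estimator is

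$$
\hat\beta\in\operatorname*{argmin}_b\Big\{\|b\|_1:\ |z'(y-X_4b)|\le5\sqrt{\log d}\,\|z\|\ \text{ for all } z=PX_3e_j,\ P\in\mathcal W,\ j\le d\Big\}. \tag{3}
$$

Set $\hat\beta=0$ if the program is infeasible. This is a linear program with $O(d^2)$ constraints, and it does not involve $s$, $\lambda$ or the $\gamma_i$. It applies the Dantzig selector (Candès and Tao, 2007; Gautier and Tsybakov, 2011) to split-sample instruments (Angrist and Krueger, 1995).

### 3.2 Error bounds

With high probability, $\beta$ satisfies all the constraints in (3). It is therefore enough that one member of $\mathcal W$ be good.

**Lemma 1.** *Suppose Assumptions SE and SN hold, and condition on $(\Pi,X_1,X_2)$. Let $P\in\mathcal W$ and $\mu>0$ satisfy $v'\Pi'P\Pi v\ge\mu\|v\|^2$ on $\mathcal C$ and $v'\Pi'P\Pi v\le16A\mu$ on $\mathcal S$. Put*

$$
\rho^2=s\log d\,\Big(\frac{\|P\|}{\mu}+\frac{\|P\|_F^2}{\mu^2}\Big).
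$$

*If $\rho\le c$, then $\|\hat\beta-\beta\|\le C\rho$ with probability at least $1-C/d$.*

For $P=I_K$, we have $\mu\asymp K\lambda$ and $\|P\|_F^2=K$, which gives the known rate. The other weight matrices reduce $\|P\|_F^2$ while keeping the signal carried by the strong factors.

**Proposition 1.** *Suppose Assumption SE holds, and either*

*(i) Assumptions N and GE hold, and $N=N_\Gamma(C)$; or*

*(ii) Assumptions SN and FS hold, and $N=N_{\lambda,\gamma}(C)$.*

*If $N\ge Cs\log d$, then with probability at least $1-C/d$,*

$$
\|\hat\beta-\beta\|^2\le C\,\frac{s\log d}{N}.
$$

Neither part requires $\Pi$ to have low rank or a gap in its spectrum. Nor must $\Pi$ be consistently estimable: the recoverable share $\phi(\gamma)$ may tend to zero while the second term in (2) dominates the first.

## 4 Lower bounds

This section bounds the information about $\beta$ by the part of $\Pi$ that can be recovered from the covariates, and then bounds that part.

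### 4.1 Reduction to matrix denoising

Give $\Pi$ a bounded prior, and let $\mathbb P_\beta$ be the resulting law of the data under Assumption N. Let $X_5=\Pi+W_5$ be a hypothetical fifth repetition, and let $M=\mathbb E[\Pi\mid X_1,\dots,X_5]$.

**Lemma 2.** *If $\|\beta\|\le1$, then $\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_0)\le\frac12\mathbb E\|M\beta\|^2$.*

With $\Pi$ known, the divergence would be $\frac12\|\Pi\beta\|^2$. The lemma replaces $\Pi$ by its posterior mean, for any prior. I apply it to the prior that fixes the spectrum and is invariant to rotations of both the experiments and the covariates.

**Lemma 3.** *Let $\Pi=O_1\Pi_0O_2$, where $\Pi_0$ is any fixed matrix and $O_1,O_2$ are independent uniform orthogonal matrices. Then $\mathbb E\|M\beta\|^2\le CN_\Gamma(c)\|\beta\|^2$ for all $\beta$.*

### 4.2 Minimax rates

**Proposition 2.** *Suppose Assumption N holds, $d\ge C$ and $s\le\sqrt d$. Let $\tilde\beta$ be any estimator, and consider the event*

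$$
\|\tilde\beta-\beta\|^2\ge c\min\Big\{1,\frac{s\log d}{N}\Big\}. \tag{4}
$$

*(i) Let $\Pi$ be as in Lemma 3, and $N=N_\Gamma(c)$. For some $\beta$ satisfying Assumption SE, (4) has probability at least $1/2$.*

*(ii) Let $0<\lambda\le1$, $\gamma\ge\lambda$, $\min\{K,d\lambda/\gamma\}\ge Cs\log d$, and $N=N_{\lambda,\gamma}(c)$. For some $\beta$ and $\Pi$ satisfying Assumptions SE and FS, (4) has probability at least $1/4$.*

Each part matches the corresponding part of Proposition 1, and the estimator may know the spectrum. The side condition in (ii) is mild. Under Assumption FS, the rank of $\Gamma_\gamma$ lies between $s$ and $\min\{K,Ad\lambda/\gamma\}$. Up to a factor of order $\log d$, the condition is thus necessary for the assumption to be satisfiable.

Independent noise describes unpaired data. It also describes paired data in which confounding cancels the association between covariates and outcome within experiments. The lower bounds therefore apply to both designs.

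## 5 The number of experiments

Solving the two propositions for $K$ gives the sample complexity.

**Corollary 1.** *Let $\varepsilon\le c$, $L=s\log d/\varepsilon^2$, and*

$$
K^*=\min\Big\{\frac L{\lambda^2},\ \ \frac d{\gamma^2}+\frac L\lambda+\frac L{\lambda\gamma}+\sqrt{\frac{Ld}{\lambda\gamma}}\Big\}.
$$

*Under Assumptions SE, SN and FS, if $K\ge CK^*$, then $\|\hat\beta-\beta\|\le\varepsilon$ with probability at least $1-C/d$. Under the conditions of Proposition 2(ii), if $K\le cK^*$, then every estimator has error above $\varepsilon$ with probability at least $1/4$ on some instance satisfying these assumptions.*

Four cases illustrate the rates.

*Uncorrelated shifts.* If $\gamma=\lambda$, then $K^*=L/\lambda^2$, and the existing bound cannot be improved.

*A few strong factors.* If the number of factors $d\lambda/\gamma$ is at most $L$ and $\gamma\ge1$, then $K^*\asymp L/\lambda$. This is the usual requirement for sparse regression with $\Pi$ known, and it holds however small $\lambda$ is.

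*Factors near the threshold.* Take $s$ fixed, $\gamma=1$ and $\lambda=d^{-1/2}$. With $K=cd$ experiments, every estimator has error bounded away from zero. With $K=Cd$, the squared error of $\hat\beta$ is $O(\log d/\sqrt d)$.

*Power-law spectra.* Under Assumption GE, let $K\ge d$ and $\gamma_i=\gamma_1\min\{1,(m_0/i)^\alpha\}$, with $C\sqrt{d/K}\le\gamma_1\le1$. For fixed $\alpha<1/2$, $N_\Gamma\asymp K\bar\lambda^2$. For fixed $1/2<\alpha<1$, $N_\Gamma\asymp K\bar\lambda^2(d/m_0)^{2\alpha-1}$. The leading factors then carry a vanishing share of the variance of the shifts, yet determine the rate.

These gains require covariates outside the support of $\beta$.

**Proposition 3.** *Suppose Assumption N holds and $\Pi_0$ satisfies Assumption FS(i). Fix a set $S$ of $s$ covariates, and let $\tilde\beta$ depend on the data only through $y$ and the columns of $X_1,\dots,X_4$ in $S$. There are $\Pi$ with $\Pi'\Pi=\Pi_0'\Pi_0$, and $\beta$ with support $S$ and $\|\beta\|\le1$, such that with probability at least $1/4$,*

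$$
\|\tilde\beta-\beta\|^2\ge c\min\Big\{1,\frac s{K\lambda^2}\Big\}.
$$

A covariate with no effect on the outcome still reveals what an experiment did. A procedure that selects the true causes and then refits on them alone gives up this information.

## 6 Conclusion

I derived the minimax rate for learning a sparse causal effect from many weak experiments as a function of the spectrum of the experimental effects, and attained it with an adaptive linear program. Correlation among the shifts usually hinders sparse estimation, but here it can reduce the number of experiments by a factor of order $1/\lambda$.

The results have three limits. The threshold is located only up to a constant. The estimator uses four repetitions, although two suffice for identification. Finally, the noise must be bounded in every direction, which excludes confounders that load strongly on most covariates. In that case the rate should also depend on how the confounders align with the factors.

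## Appendix

Appendix A collects the tools, and Appendix B proves the results in the text. I repeatedly use the fact that $\mathbb E\|\mathbb E[S\mid\mathcal G]\|_F^2$ can only increase when the $\sigma$-field $\mathcal G$ is enlarged.

I also use the standard net argument (Vershynin, 2018, Section 4.4). On the unit spheres of two spaces of dimensions $a$ and $b$, the supremum of a bilinear form is at most twice its largest absolute value over a fixed set of $9^{a+b}$ pairs.

### A Auxiliary lemmata

**Lemma A.1.** *Let $g,h$ be independent sub-Gaussian vectors, $B$ a fixed matrix, and $x\ge1$. With probability at least $1-3e^{-x}$,*

$$
\|Bh\|\le C(\|B\|_F+\|B\|\sqrt x),\qquad |g'Bh|\le C(\|B\|_F\sqrt x+\|B\|x).
$$

*Proof.* Let $\zeta$ be an independent standard normal vector. For $t^2\|B\|^2\le1/2$,

$$
\mathbb Ee^{tg'Bh}\le\mathbb Ee^{t^2\|Bh\|^2/2}=\mathbb Ee^{t\zeta'Bh}\le\mathbb Ee^{t^2\|B'\zeta\|^2/2}\le e^{t^2\|B\|_F^2}.
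$$

Both claims follow from Chernoff's bound. ∎

Under Assumption SN, $W_ib$ and $W_i'a$ are sub-Gaussian for all unit vectors $a$ and $b$, so the lemma applies to them.

**Lemma A.2.** *(i) There is a set $\mathcal N\subset\mathcal S\times\mathcal S$ of size at most $(9d)^{2s}$ such that $|\Psi(v,v)|\le18\|v\|^2\max_{\mathcal N}|\Psi|$ for every bilinear form $\Psi$ and every $v\in\mathcal C$.*

*(ii) Let $F\succeq0$ be a nonzero $d\times d$ matrix with $\operatorname{tr}F\ge C\|F\|s\log d$, and let $O$ be a uniform orthogonal matrix. With probability at least $1-1/d$, every unit $v\in\mathcal C$ satisfies*

$$
\tfrac12\operatorname{tr}F/d\le v'O'FOv\le\tfrac32\operatorname{tr}F/d.
$$

*Proof.* (i) Sort the entries of $v$ by magnitude and split them into blocks of $s$. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt s\le3\|v\|$. Hence $|\Psi(v,v)|\le9\|v\|^2\sup_{\mathcal S\times\mathcal S}|\Psi|$. Apply the net argument to each pair of supports.

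(ii) Let $\Psi(u,v)=d\,u'O'FOv/\operatorname{tr}F-u'v$. For a fixed unit $v$, $Ov$ has the law of $\zeta/\|\zeta\|$, with $\zeta$ standard normal. By Bernstein's inequality, $\zeta'F\zeta/\operatorname{tr}F$ and $\|\zeta\|^2/d$ both lie in $[0.99,1.01]$, except with probability $4e^{-c\operatorname{tr}F/\|F\|}$. In that case $|\Psi(v,v)|\le1/49$. Apply this in the directions $u\pm v$ for $(u,v)\in\mathcal N$. A union bound and polarization give $\max_{\mathcal N}|\Psi|\le1/49$, and (i) completes the proof. ∎

**Lemma A.3.** *Suppose Assumption SN holds and $\Pi$ is fixed. Let $\gamma>0$, $0<\eta\le1/100$, and $K\ge\max\{C\eta^{-4}d/\gamma^2,\log d\}$. With probability at least $1-C/d$,*

*(a) $|t_i-\gamma_i|\le\eta(\gamma_i+\gamma)$ for all $i\le n$,*

*and for every $m$ with $t_m\ge\gamma/2$:*

*(b) $R_m'R_m\preceq C(I+\Lambda_m^{-1})$;*

*(c) $\|R_m'\Pi v\|\le2\|\Pi v\|$ for all $v$;*

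*(d) row $i$ of $R_m'\Pi$ has squared norm at least $Kt_i/4$;*

*(e) if $m$ is the largest such index, then $\|R_m'\Pi v\|\ge(Kv'\Gamma_\gamma v)^{1/2}-19\eta\|\Pi v\|$ for all $v$.*

*Proof.* Let $G=\Gamma$ if $K\ge d$, and $G=\Pi\Pi'/K$ otherwise. In both cases $G$ has eigenvalues $\gamma_1,\dots,\gamma_n$. The ranges of $\Pi$ and $\Pi'$ have dimension at most $n$. By the net argument and Lemma A.1, the following bounds hold for $i=1,2$ and all $v$, with probability at least $1-Ce^{-n}\ge1-C/d$:

$$
\begin{aligned}
K\ge d:&\quad \|W_i'\Pi v\|\le C\sqrt d\,\|\Pi v\|,\quad \|W_1'W_2\|\le C\sqrt{Kd},\quad \|W_1\|\le C\sqrt K;\\
K<d:&\quad \|W_i\Pi' v\|\le C\sqrt K\,\|\Pi' v\|,\quad \|W_1W_2'\|\le C\sqrt{Kd}.
\end{aligned}
$$

Put $\nu=\sqrt{d/K}$. In both cases $\sqrt{n/K}\le\sqrt\nu$, and by hypothesis $\nu$ is at most a small multiple of $\eta^2\gamma$. Expanding $T$ gives

$$
|v'(T-G)v|\le C\sqrt\nu\,(v'Gv)^{1/2}\|v\|+C\nu\|v\|^2\le\eta\,v'(G+\gamma I)v. \tag{5}
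$$

The min-max formula for eigenvalues gives (a). Drop the subscript $m$. By (5), $G+\gamma I\preceq2(T+\gamma I)$. On the range of $E$ we also have $T+\gamma I\preceq3T$. Therefore

$$
\|\Lambda^{-1/2}E'GE\Lambda^{-1/2}-I\|\le6\eta. \tag{6}
$$

If $K<d$, put $B=E$ and $z=\Pi v$, so that $R'\Pi v=B'z$. If $K\ge d$, put $B=\Gamma^{1/2}E\Lambda^{-1/2}$ and $z=(K\Gamma)^{1/2}v$. Then $R'\Pi v-B'z=K^{-1/2}\Lambda^{-1/2}E'W_1'\Pi v$, which has norm at most $C\sqrt{\nu/\gamma}\,\|\Pi v\|$. In both cases,

$$
\|z\|=\|\Pi v\|,\qquad\|B'B-I\|\le6\eta,\qquad\|R'\Pi v-B'z\|\le\eta\|z\|. \tag{7}
$$

This gives (c). If $K<d$, then (b) is immediate and (d) follows from (6). If $K\ge d$, then $\|Ra\|\le\|Ba\|+K^{-1/2}\|W_1\|\|\Lambda^{-1/2}a\|$, which gives (b). For (d), take $v$ to be column $i$ of $E$. By (6) and (7), entry $i$ of $R'\Pi v$ is at least $(1-8\eta)\sqrt{Kt_i}$.

For (e), I use a relative form of the argument of Davis and Kahan (1970). Let $H$ project onto the eigenspaces of $G$ with eigenvalues at least $\gamma$. Let $Q=I-EE'$, $T_+=T+\gamma I$ and $G_+=G+\gamma I$. By (5), $(1-\eta)G_+\preceq T_+\preceq(1+\eta)G_+$, so $\|T_+^{-1}-G_+^{-1}\|\le2\eta/\gamma$. Moreover,

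$$
T_+^{-1}QH-QHG_+^{-1}=Q(T_+^{-1}-G_+^{-1})H.
$$

The eigenvalues of $T_+^{-1}$ on the range of $Q$ exceed $2/(3\gamma)$, and those of $G_+^{-1}$ on the range of $H$ are at most $1/(2\gamma)$. The left side thus has norm at least $\|QH\|/(6\gamma)$, and so $\|QH\|\le12\eta$.

It follows that every unit vector $h$ in the range of $H$ is within $12\eta$ of the range of $B$. This is immediate if $K<d$. If $K\ge d$, write $h=\Gamma^{1/2}g$, with $g=Hg$ and $\|g\|\le\gamma^{-1/2}$. The vector $\Gamma^{1/2}EE'g$ lies in the range of $B$. By (5), $u'\Gamma u\le\gamma\|u\|^2$ on the range of $Q$, so the remainder satisfies $\|\Gamma^{1/2}Qg\|\le12\eta$.

Consequently, the projection of $z$ onto the range of $B$ has norm at least $\|Hz\|-12\eta\|z\|$. Since $\|Hz\|^2=Kv'\Gamma_\gamma v$, (7) gives (e). ∎

**Lemma A.4.** *Let $S$ be a bounded random matrix, $\mathcal G$ a $\sigma$-field, and $W$ a standard normal matrix independent of both. Let $e(t)=\mathbb E\|\mathbb E[S\mid\mathcal G,\sqrt tS+W]\|_F^2$. Let $D(t)$ be the expected Kullback–Leibler divergence of the law of $\sqrt tS+W$ given $\mathcal G$ from the law of $W$. If $\tilde S$ is a conditionally independent copy of $S$ given $\mathcal G$, then*

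$$
D(t)\le\frac t2e(t),\qquad e(t)\le\frac2t\,\mathbb E\log\mathbb E\big[e^{2t\langle S,\tilde S\rangle}\mid\mathcal G\big].
$$

*Proof.* The conditional mutual information between $S$ and $\sqrt tS+W$ equals $t\,\mathbb E\|S\|_F^2/2-D(t)$. By the identity of Guo, Shamai and Verdú (2005), its derivative in $t$ is half the minimum mean squared error, that is, $(\mathbb E\|S\|_F^2-e(t))/2$. Thus $D(t)=\frac12\int_0^te(u)\,du$. Since $e$ is nondecreasing, $D(t)\le te(t)/2\le D(2t)$.

By Jensen's inequality, a Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. Given $\mathcal G$, and at signal level $2t$, that moment is $\mathbb E[e^{2t\langle S,\tilde S\rangle}\mid\mathcal G]$. ∎

**Lemma A.5.** *Let $U$ be uniform on the $p\times r$ matrices with orthonormal columns. For every fixed $B$, $\mathbb Ee^{\langle U,B\rangle}\le e^{3\|B\|_F^2/(2p)}$.*

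*Proof.* Write a standard normal $p\times r$ matrix as $Z=U(Z'Z)^{1/2}$, with $U$ uniform and independent of $Z'Z$. By invariance, $\mathbb E[Z\mid U]=\alpha U$, where $\alpha=\mathbb E\sigma$ and $\sigma$ is a uniformly chosen singular value of $Z$. We have $\mathbb E\sigma^2=p$ and $\mathbb E\sigma^4=p(p+r+1)\le3p^2$. Hölder's inequality gives $\alpha^2\ge(\mathbb E\sigma^2)^3/\mathbb E\sigma^4\ge p/3$. By Jensen's inequality, $\mathbb Ee^{\langle U,B\rangle}\le\mathbb Ee^{\langle Z,B\rangle/\alpha}=e^{\|B\|_F^2/(2\alpha^2)}$. ∎

### B Proofs

**Proof of Lemma 1.** The entries of $y-X_4\beta=\xi-W_4\beta$ are independent of each other and of $(X_1,X_2,X_3)$. By the Cauchy–Schwarz inequ ality, each has moment generating function at most $e^{2t^2}$. Each of the at most $3d^2$ constraints in (3) therefore fails at $\beta$ with probability at most $2d^{-25/8}$. Thus $\beta$ is feasible with probability at least $1-6/d$.

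On this event $\|\hat\beta\|_1\le\|\beta\|_1$, so $\Delta=\hat\beta-\beta$ lies in $\mathcal C$. Feasibility of both vectors gives

$$
\Delta'X_3'PX_4\Delta\le20\sqrt{s\log d}\,\|\Delta\|\max_j\|PX_3e_j\|. \tag{8}
$$

For $v\in\mathcal S$, we have $\|P\Pi v\|^2\le16A\mu\|P\|$. By Lemma A.1, with probability at least $1-C/d$,

$$
\max_j\|PX_3e_j\|\le C\big(\sqrt{\mu\|P\|}+\|P\|_F+\|P\|\sqrt{\log d}\big).
$$

The right side of (8) is then at most $C\mu(\rho+\rho^2)\|\Delta\|$.

For the left side, consider the bilinear form

$$
\Psi(u,v)=u'(X_3'PX_4-\Pi'P\Pi)v=(W_3u)'P\Pi v+(P\Pi u)'W_4v+(W_3u)'P(W_4v).
$$

For fixed $u,v\in\mathcal S$, sub-Gaussian tails and Lemma A.1 give

$$
|\Psi(u,v)|\le C\big(\sqrt{\mu\|P\|x}+\|P\|_F\sqrt x+\|P\|x\big)
$$

with probability at least $1-Ce^{-x}$. Take $x=Cs\log d$ and apply Lemma A.2(i). With probability at least $1-C/d$, $|\Psi(v,v)|\le C\mu(\rho+\rho^2)\|v\|^2$ on $\mathcal C$. For $\rho\le c$, the left side of (8) is therefore at least $\mu\|\Delta\|^2/2$, and the claim follows. ∎

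**Proof of Proposition 1.** It suffices to find $P\in\mathcal W$ for which Lemma 1 applies with $\rho^2\le Cs\log d/N'$, where $N'$ is the larger of the two terms of $N$ in (2). The hypothesis on $N$ then ensures $\rho\le c$. Since $N\le2K$, it also ensures $K\ge\log d$.

*Part (i).* For the first term, take $P=I_K$. Since $\operatorname{tr}\Gamma/\gamma_1\ge m_0/A$, Lemma A.2(ii) gives the conditions of Lemma 1 with $\mu=K\bar\lambda/2$. As $\bar\lambda\le1$, we obtain $\rho^2\le Cs\log d/(K\bar\lambda^2)$.

For the second term, let $C_1\ge1$ be such that $K\gamma^2\ge C_1d$ suffices for Lemma A.3 with $\eta=1/100$. Let $m$ be the number of $i$ with $K\gamma_i^2\ge C_1d$, and put

$$
J=\frac Kd\sum_{i\le m}\gamma_i\phi(\gamma_i).
$$

The second term of $N_\Gamma(A^2C_1)$ is at most $J$. If that term is nonzero, then $m\ge m_0$ by Assumption GE. Take $P=R_m\phi(\Lambda_m)R_m'$.

For $i=1,2$, write $X_i=(\Pi_0+W_iO')O$. The matrices $W_iO'$ are standard normal and independent of $O$. The eigenvalues of $T$ are almost surely distinct, and $P$ is unchanged when $X_1$ and $X_2$ are multiplied on the right by the same orthogonal matrix. Hence $P$ is independent of $O$. We may apply Lemma A.3 to $\Pi_0$, with noise $W_iO'$ and $\gamma=\gamma_m$.

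By (a), $t_i$ is within a factor of two of $\gamma_i$ for $i\le m$. Since $\phi(x)$ increases and $\phi(x)/x$ decreases, the same holds for $\phi(t_i)$ and $\phi(\gamma_i)$. The nonzero eigenvalues of $P$ are those of $\phi(\Lambda_m)^{1/2}R_m'R_m\phi(\Lambda_m)^{1/2}$. By (b) and the inequality $\phi(x)(1+1/x)\le1$,

$$
\|P\|\le C,\qquad\|P\|_F^2\le C\sum_{i\le m}\phi(\gamma_i)^2(1+\gamma_i^{-2})\le CJ.
$$

The last step uses $\phi(x)\le Kx/d$, and $\phi(x)/x^2\le1/x\le Kx/d$ when $Kx^2\ge d$.

Let $F=\Pi_0'P\Pi_0$. By (d), $\operatorname{tr}F\ge cdJ$. By (c), $\|F\|\le CK\gamma_1\phi(\gamma_1)$. Since $\gamma_i\phi(\gamma_i)\ge\gamma_1\phi(\gamma_1)/A^2$ for $i\le m_0$, we have $\operatorname{tr}F/\|F\|\ge cm_0$. For $C_0$ large, Lemma A.2(ii) applies conditionally on $P$. It gives the conditions of Lemma 1 with $\mu=\operatorname{tr}F/(2d)\ge cJ$. Thus $\rho^2\le Cs\log d/J$.

*Part (ii).* For the first term, take $P=I_K$ and $\mu=K\lambda$.

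For the second, suppose $K\gamma^2\ge Cd$, and apply Lemma A.3 with $\eta=1/(120\sqrt A)$. Let $m$ be the largest index with $t_m\ge\gamma/2$. It exists by (a), because $\gamma_1\ge\gamma$. Again by (a), $\gamma_m\ge\gamma/4$, so $m\le4\operatorname{tr}\Gamma/\gamma\le4Ad\lambda/\gamma$. Take $P=R_mR_m'$.

The block decomposition in the proof of Lemma A.2(i) gives $\|\Pi v\|\le3\sqrt{AK\lambda}$ for unit $v\in\mathcal C$. By (e), $\|R_m'\Pi v\|\ge\sqrt{K\lambda}/2$ for such $v$. Together with (c), this gives the conditions of Lemma 1 with $\mu=K\lambda/4$. By (b), $\|P\|\le C(1+1/\gamma)$, and $\|P\|_F^2\le m\|P\|^2$. Using $K\gamma^2\ge d$,

$$
\frac{\rho^2}{s\log d}\le C\,\frac{1+1/\gamma}{K\lambda}+C\,\frac{d(1+1/\gamma^2)}{K^2\lambda\gamma}\le\frac C{K\lambda}\Big(1+\frac1\gamma+\frac d{K\gamma}\Big)=\frac C{K\lambda\phi(\gamma)}.\qquad∎
$$

**Proof of Lemma 2.** The law of $X=(X_1,\dots,X_4)$ does not depend on $\beta$. Under $\mathbb P_0$, $y$ is standard normal and independent of $X$. Lemma A.4, with $S=\Pi\beta$, $\mathcal G=\sigma(X)$ and $t=1$, gives

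$$
\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_0)\le\tfrac12\mathbb E\|\mathbb E[\Pi\beta\mid X,y]\|^2.
$$

The joint law of $(\Pi,X,y)$ is unchanged if $y$ is replaced by $X_5\beta+(1-\|\beta\|^2)^{1/2}\zeta$, with $\zeta$ an independent standard normal vector. Enlarging the conditioning to $(X,X_5,\zeta)$ proves the claim. ∎

**Proof of Lemma 3.** By invariance, $\mathbb E[M'M]$ is a multiple of the identity. Put $\theta_i=K\gamma_i$, and let $q$ be the number of $i$ with $\theta_i^2\ge Kd/7200$. It suffices to show that

$$
\mathbb E\|M\|_F^2\le C\,\frac{(\sum_i\theta_i)^2}{Kd}+C\sum_{i\le q}\frac{\theta_i^2}{\theta_i+K+d}, \tag{9}
$$

because the right side equals $Cd\,N_\Gamma(1/7200)$.

The mean of the five repetitions is sufficient, so $M=\mathbb E[\Pi\mid Y]$ with $Y=\sqrt5\,\Pi+W$ and $W$ standard normal. The claim is symmetric in $K$ and $d$, so assume $K\ge d=n$. Write $\Pi=\sum_i\sqrt{\theta_i}u_iv_i'$, where $(u_i)$ and $(v_i)$ are independent uniform orthonormal frames. Split the sum as $\Pi_1+\Pi_2$, over $i\le q$ and $i>q$. It is enough to bound $\mathbb E\|\mathbb E[\Pi_j\mid Y]\|_F^2$ for $j=1,2$.

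*Large singular values.* Condition also on $\mathcal V=\sigma(v_1,\dots,v_n)$. Since the $v_i$ are orthonormal, the contribution of any set of indices is at most the sum over that set of $\theta_i\mathbb E\|\mathbb E[u_i\mid Y,\mathcal V]\|^2$. Each such term is at most $\theta_i$.

If $K\ge2d$, condition further on all $u_j$ with $j\ne i$. Then $u_i$ is uniform on the unit sphere of a space of dimension at least $K/2$. Lemmata A.4 and A.5, with $t=5$, bound the term by $120\theta_i^2/K$.

Define $g(\theta)=\min\{\theta,120\theta^2/K\}$ if $K\ge2d$, and $g(\theta)=\theta$ otherwise. Then $g$ is increasing, and index $i$ contributes at most $g(\theta_i)$. For $i\le q$, we have $g(\theta_i)\le C\theta_i^2/(\theta_i+K+d)$. In the case $K<2d$, this holds because $\theta_i\ge cK$. This bounds the contribution of $\Pi_1$. If $q\ge n/2$, it also bounds that of $\Pi_2$, since $\sum_{i>q}g(\theta_i)\le\sum_{i\le q}g(\theta_i)$.

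*Small singular values.* Suppose $q<n/2$, and condition on $u_i,v_i$ for $i\le q$. Then $\Pi_2=UDV'$, with $D=\operatorname{diag}(\sqrt{\theta_i})_{i>q}$. Here $U$ and $V$ are independent uniform frames in spaces of dimensions at least $K/2$ and $d/2$. For a conditionally independent copy,

$$
\langle\Pi_2,\tilde\Pi_2\rangle=\langle U,\tilde UD\tilde V'VD\rangle.
$$

Let $Z$ be an independent standard normal square matrix of order $n-q$. Applying Lemma A.5 first to $U$ and then to $V$,

$$
\begin{aligned}
\mathbb Ee^{10\langle\Pi_2,\tilde\Pi_2\rangle}
&\le\mathbb E\exp\Big(\frac{300}K\|D\tilde V'VD\|_F^2\Big)
=\mathbb E\exp\Big(\sqrt{600/K}\,\langle V,\tilde VDZD\rangle\Big)\\
&\le\mathbb E\exp\Big(\frac{1800}{Kd}\|DZD\|_F^2\Big)
=\prod_{i,j>q}\Big(1-\frac{3600\,\theta_i\theta_j}{Kd}\Big)^{-1/2}.
\end{aligned}
$$

By the definition of $q$, each fraction in the product is at most $1/2$. The logarithm of the product is therefore at most $3600(\sum_i\theta_i)^2/(Kd)$. Lemma A.4 now gives (9). ∎

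**Proof of Proposition 2.** *Part (i).* For $d\ge4s$, there is a set $\Omega\subset\{0,1\}^d$ of vectors with exactly $s$ ones, with pairwise Hamming distances at least $s/2$ and $\log|\Omega|\ge0.2\,s\log(d/s)$ (Massart, 2007, Lemma 4.10). Under our conditions, $\log|\Omega|\ge0.1\,s\log d$ and $|\Omega|\ge16$.

Consider the vectors $\beta=\delta\omega/\sqrt s$ for $\omega\in\Omega$, where $\delta^2=c\min\{1,s\log d/N\}$. They satisfy Assumption SE and are at least $\delta/\sqrt2$ apart. By Lemmata 2 and 3, for $c$ small,

$$
\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_0)\le C\delta^2N\le\tfrac14\log|\Omega|.
$$

By Fano's inequality, any rule for identifying $\omega$ errs with average probability at least $1/2$. An estimate within distance less than $\delta/\sqrt8$ of $\beta$ would identify it, which proves (i).

*Part (ii).* Let $r=\min\{K,\lfloor d\lambda/\gamma\rfloor\}$, so that $r\le n$. Apply (i) to the spectrum with $r$ eigenvalues equal to $\gamma'=2d\lambda/r\ge2\gamma$ and the rest zero. Then $\bar\lambda=2\lambda$ and $\Gamma_\gamma=\Gamma$.

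By Lemma A.2(ii), with probability at least $1-1/d$ we have $\lambda\le v'\Gamma v\le3\lambda$ for all unit $v\in\mathcal C$. Assumption FS then holds. Hence the conclusion of (i) holds with probability at least $1/4$ for some fixed $\Pi$ satisfying that assumption.

It remains to compare the effective sample sizes. If $r=K$, then $\phi(\gamma')\le K\gamma'/d=2\lambda$, so $N_\Gamma(c)\le8K\lambda^2$. Otherwise $\gamma'\le4\gamma$, so $N_\Gamma(c)\le8N_{\lambda,\gamma}(c/16)$. ∎

**Proof of Corollary 1.** Note that

$$
\frac1{K\lambda\phi(\gamma)}=\frac1{K\lambda}+\frac1{K\lambda\gamma}+\frac d{K^2\lambda\gamma}.
$$

Suppose $K\ge CK^*$. Then either $K\lambda^2\ge CL$, or both $K\gamma^2\ge Cd$ and $K\lambda\phi(\gamma)\ge CL/3$. Proposition 1(ii) gives the first claim.

Suppose $K\le cK^*$. Then $K\lambda^2\le cL$, and $K$ is at most $4c$ times one of the four summands in $K^*$. So either $K\gamma^2\le4cd$ or $K\lambda\phi(\gamma)\le4cL$. For $c$ small, the quantity $N$ in Proposition 2(ii) is then at most $5cL$, which gives the second claim. ∎

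**Proof of Proposition 3.** Let $\Pi=O\Pi_0$, with $O$ a uniform $K\times K$ orthogonal matrix. A subscript $S$ denotes restriction to the columns in $S$. For an independent copy, $\langle\Pi_S,\tilde\Pi_S\rangle=\langle O,\tilde O\Pi_{0,S}\Pi_{0,S}'\rangle$. By Assumption FS(i), $\|\Pi_{0,S}\Pi_{0,S}'\|_F^2\le s(AK\lambda)^2$. Let $M$ be the posterior mean of $\Pi_S$ given five repetitions of these columns. Lemmata A.4 and A.5 give $\mathbb E\|M\|_F^2\le60A^2sK\lambda^2$.

Draw the entries of $\beta$ on $S$ independently and uniformly from $\{\pm\delta/\sqrt s\}$, where $\delta^2=\min\{1,s/(1500A^2K\lambda^2)\}$. Apply Lemma 2 to the columns in $S$. The mutual information between $\beta$ and the data used by $\tilde\beta$ is at most $\delta^2\mathbb E\|M\|_F^2/(2s)\le s/50$.

The signs are independent, so their individual mutual informations also sum to at most $s/50$. By the binary Fano inequality and concavity of entropy, the expected fraction of signs that $\tilde\beta$ gets wrong is at least $0.4$. That fraction is therefore at least $1/5$ with probability at least $1/4$, and in that case $\|\tilde\beta-\beta\|^2\ge\delta^2/5$. The same probability bound holds for some fixed $(O,\beta)$. ∎
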